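\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\secref}[1]{Section \ref{#1}}
\newcommand{\lemref}[1]{Lemma \ref{#1}}
\newcommand{\thmref}[1]{Theorem \ref{#1}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\whp}{\textbf{whp}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\cl}[1]{\overline{#1}}

\begin{document}
\title{Exact phase transitions of partially backtrack-free search in
Model RB/RD, with implications for the cost of backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constraint satisfaction problem (CSP) that is not backtrack-free may
still have many variables that a search never needs to reassign. Call
an instance $h$-backtrack-free if, under some variable ordering, every
consistent assignment to an initial segment of at most $h$ variables
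extends to a solution. For the random CSPs Model RB and Model RD, with
$n$ variables, arity $k$ and any fixed parameters, we prove that
$\lfloor xn\rfloor$-backtrack-freeness has an exact threshold at
density $r_{cr}/(1+x+\cdots+x^{k-1})$. These thresholds join the
satisfiability threshold $r_{cr}$ to the backtrack-freeness threshold
$r_{cr}/k$ of Li, Liu and Xu. At densities strictly between the two, we
find the exact exponent of the number of nodes that backtracking visits
before its first solution, when the variables are ordered optimally and
the values are tried in random order. We also find the exact length, to
first order, at which nogoods supplied for free begin to lower this
exponent.
\end{abstract}

\section{Introduction}

A backtracking search for a constraint satisfaction problem (CSP)
assigns the variables one at a time, and takes a value back when it
leads to no solution. An instance is \emph{backtrack-free} if, under
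some ordering of the variables, no value is ever taken back, whichever
consistent values are chosen \cite{F1982}. Li, Liu and Xu
\cite{LLX2008} proved that the random CSPs Model RB and Model RD lose
this property at density $r_{bf}=r_{cr}/k$, where $r_{cr}$ is the
satisfiability threshold and $k$ is the arity. We ask how much of the
property survives between the two thresholds. \emph{How many variables
can be given arbitrary consistent values, with a guarantee that none of
these values will be taken back?}

Sufficient conditions for limited backtracking were given by Freuder in
terms of width and consistency \cite{F1985}. For Model RB/RD, the
satisfiability threshold was established by Xu and Li \cite{XL2000},
and for a wider range of parameters by Liu, Xu and Zhou \cite{LXZ2020}.
Here we show that, for any fixed parameters and any $x\in[0,1]$, the
guarantee for a fraction $x$ of the variables has the exact threshold
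$$
r_x=\frac{r_{cr}}{1+x+\cdots+x^{k-1}}
$$
(\thmref{thm:main}). The two known thresholds are the endpoints $x=0$
and $x=1$. For $r_{bf}<r<r_{cr}$ the answer to our question is
therefore $(x_*+o(1))n$, where $r_{x_*}=r$. For binary constraints,
$x_*=r_{cr}/r-1$.

The cost of backtracking on random CSPs was estimated heuristically by
Williams and Hogg from the numbers of partial and full solutions
\cite{WH1994}, and the average cost of finding all solutions was
computed by Xu and Li for fixed domains \cite{XL2001}. Exponential
lower bounds below the satisfiability threshold were proved by
Achlioptas, Beame and Molloy for some DPLL algorithms on random $k$-SAT
\cite{ABM2004}. Closest to our work, Xu and Li showed that slightly
below $r_{cr}$, a random partial assignment in Model RB/RD leaves an
unsatisfiable instance that is exponentially hard for tree-like
resolution \cite[Section 5]{XL2006}. Cocco and Monasson gave a
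non-rigorous analysis of random $3$-SAT in which the cost is that of
the subtree below the highest backtracking point \cite{CM2004}.

We prove a result of the latter kind for Model RB/RD throughout
$r_{bf}<r<r_{cr}$ (\thmref{thm:cost}). Let $d$ be the domain size. For
an explicit $\gamma>0$, an easily computed static ordering finds a
solution within $d^{(\gamma+o(1))n}$ nodes. If the values are tried in
random order, no rule for choosing variables has a smaller exponent.
This remains true when all nogoods on at most $(x_*-\delta)n$ variables
are supplied for free, while those on at most $(x_*+\delta)n$ variables
reduce the number of nodes to $d^{o(n)}$.

The value $r_x$ is the one suggested by the expected number of
extensions of one partial assignment. The difficulty is to extend
\emph{every} consistent partial assignment. There are $n^{\Theta(n)}$
of them, and in Model RD a single constraint forbids all values of its
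last variable with probability $\eu^{-O(d)}$, so a direct union bound
fails when $d\le n$. We expand the number of extensions into
contributions of connected sets of variables. Each contribution depends
on the partial assignment only near its set, and a high moment shows
that it is small for all partial assignments at once. The expansion is
a polymer model \cite{KP1986}, and we control it by an induction in the
manner of Dobrushin \cite{D1996}. Expansions of a random partition
function around its mean were used for spin glasses by Aizenman,
Lebowitz and Ruelle \cite{ALR1987}; see also \cite{BLR2025}. Our lower
bounds adapt the closure technique of proof complexity, used for
satisfiable formulas in \cite{AHI2005}.

\secref{sec:pre} contains definitions and known results.
\secref{sec:csp} establishes the thresholds, and \secref{sec:cost} the
cost of backtracking. \secref{sec:graph} proves the facts about random
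hypergraphs on which both rely. \secref{sec:open} discusses
consequences and limitations.

\section{Preliminaries} \label{sec:pre}

An instance $\phi$ has a set $V$ of $n$ variables, each with domain
$\{1,\ldots,d\}$, and $m$ constraints. In Model RB/RD, $d=n^\alpha$ and
$m=rn\ln n$. The constraints are independent, and each involves a
uniformly random set of $k$ variables. Write $q=1-p$. In Model RB, a
uniformly random set of $qd^k$ tuples of values is compatible with the
constraint. In Model RD, each tuple is compatible independently with
probability $q$. Throughout, $k\ge2$, $\alpha>0$, $r>0$ and $0<p<1$ are
constants, and we ignore the rounding of $d$, $m$ and $qd^k$. An event
holds \whp\ if its probability tends to $1$ as $n\to\infty$. Put
$r_{cr}=-\alpha/\ln q$ and $r_{bf}=r_{cr}/k$. The next two results are
quoted for comparison and are not used in our proofs.

\begin{thm}[\cite{XL2000,LXZ2020}]
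Suppose that $\alpha>1/(2k-1)$ and $kp\ge-\ln q$. An instance of Model
RB is satisfiable \whp\ if $r<r_{cr}$, and unsatisfiable \whp\ if
$r>r_{cr}$.
\end{thm}

\begin{thm}[\cite{LLX2008}]
An instance of Model RB/RD is backtrack-free \whp\ if $r<r_{bf}$, and
not backtrack-free \whp\ if $r>r_{bf}$.
\end{thm}

An assignment on $A\subseteq V$ is \emph{consistent} if it satisfies
every constraint inside $A$, that is, with all its variables in $A$. It
is \emph{extendable} if it is the restriction of a solution, and is a
\emph{nogood} otherwise. We call $\phi$ \emph{$h$-backtrack-free} under
an ordering of $V$ if, for all $0\le i\le h$, every consistent
assignment on the first $i$ variables is extendable. We call $\phi$
$h$-backtrack-free if this holds under some ordering. Thus
$0$-backtrack-free means satisfiable, and $n$-backtrack-free means
backtrack-free.

The \emph{nodes} of a backtracking search are consistent partial
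assignments, and the search starts at the empty one. On arriving at a
node it picks an unassigned variable $u$ and recursively visits, one
after another, the nodes obtained by giving $u$ a value. It stops at
the first solution. The \emph{variable rule} that picks $u$ may depend
in any way on the instance and on the history of the search. The rule
is \emph{static} if it follows a fixed ordering. The search has
\emph{random value order} if at each node, after $u$ is picked, the
order of its values is drawn afresh and uniformly. We write
$\phi^{(J)}$ for $\phi$ with all nogoods on at most $J$ variables added
as constraints, an idealized form of size-bounded learning
\cite{D1990}. Its nodes are the consistent assignments all of whose
restrictions to at most $J$ variables are extendable. If $\phi$ is
satisfiable, then $\phi^{(0)}=\phi$.

The \emph{constraint hypergraph} has vertex set $V$ and one hyperedge
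for each constraint. Two variables are \emph{adjacent} if they share a
constraint, and connectedness refers to this relation. Let $\Gamma(S)$
be the set of variables outside $S$ that are adjacent to a variable of
$S$. Let $e(S)$ be the number of constraints inside $S$, and $e_2(S)$
the number with at least two variables in $S$. For disjoint $A$ and
$B$, let $E_A(B)$ be the set of constraints inside $A\cup B$ that meet
$B$, and let $e_A(B)=|E_A(B)|=e(A\cup B)-e(A)$. We abbreviate $\{u\}$
to $u$, and write $A+u$ and $A-u$ for adding and removing $u$.

For an assignment $c$ on $A$, let $Z_c(B)$ be the number of assignments
on $B$ which, together with $c$, satisfy $E_A(B)$. If $c$ is
consistent, this is the number of its consistent extensions to
$A\cup B$. Given the hypergraph, the expectation of $Z_c(B)$ is
$$
\mu_A(B)=d^{|B|}q^{e_A(B)}=d^{|B|-e_A(B)/t},
\qquad\mbox{where } t=r_{cr}\ln n .
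$$
We say that $B$ is \emph{$\epsilon$-light over $A$} if
$\mu_A(T)\ge d^{\epsilon|T|}$ for all $T\subseteq B$. Equivalently,
$e_A(T)\le(1-\epsilon)t|T|$ for all $T\subseteq B$.

Given a constant $0<\theta<1$, a set $A$ is \emph{closed} if
$e_A(u)\le\theta t$ for all $u\notin A$. Adding a variable $u$ to a set
$S$ is a \emph{heavy addition} if $e_S(u)>\theta t$. The \emph{closure}
$\cl A$ is obtained from $A$ by making heavy additions for as long as
possible. Since $e_S(u)$ is nondecreasing in $S$, this process stays
within every closed superset of $A$. So $\cl A$ is the smallest closed
superset of $A$, and $A\subseteq A'$ implies
$\cl A\subseteq\cl{A'}$. The empty set is closed, as $k\ge2$.

Put $\rho=r/r_{cr}$, so that $m=\rho tn$, and define
$$
f(x)=x-\rho x^k,\qquad g(x)=1+x+\cdots+x^{k-1}.
$$
Then $f$ is strictly concave on $[0,1]$, $f'\le1$, and
$f(1)-f(x)=(1-x)(1-\rho g(x))$. For $1/k<\rho\le1$, let $x_*\in[0,1)$
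be the root of $\rho g(x)=1$. Since $f(x_*)=f(1)$, the maximum of $f$
is attained in $(x_*,1)$, at $y_*=(k\rho)^{-1/(k-1)}$. Let
$$
\gamma=f(y_*)-f(1)=\Bigl(1-\frac1k\Bigr)(k\rho)^{-1/(k-1)}-1+\rho>0 .
$$
For every $\rho$, the number $Z$ of solutions has expectation
$d^{nf(1)}$, so by Markov's inequality
\begin{equation} \label{eq:Z}
Z\le n\,d^{nf(1)}\quad\whp.
\end{equation}
We also use two standard tail bounds.

\begin{lem}[see \cite{JLR2000}] \label{lem:tail}
Let $X$ be binomial with $M$ trials and mean $\lambda$. For $a>0$,
$\Pr(|X-\lambda|\ge a)\le2\eu^{-2a^2/M}$ and
$\Pr(X\ge a)\le(\eu\lambda/a)^a$.
\end{lem}

\section{The exact thresholds of partial backtrack-freeness}
\label{sec:csp}

We begin with a deterministic condition under which a partial
assignment can be extended to a whole set of variables.

\textbf{Note}: The lemmas of \secref{sec:graph} concern the hypergraph
only, and their proofs do not depend on this section or the next. Each
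of our proofs uses finitely many events that hold \whp, and assumes
that $n$ is large. All $o(\cdot)$ terms are uniform over sets,
orderings and assignments.

For an assignment $c$ on $A$ and sets $S,T$ disjoint from $A$, define
$$
z_c(T)=\frac{Z_c(T)}{\mu_A(T)},\qquad
w_c(S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}z_c(T).
$$
In particular $z_c(\emptyset)=w_c(\emptyset)=1$.

\begin{thm} \label{thm:condition}
Suppose that each variable is adjacent to at most $D-1$ others, and
$0<\eta\le1/(8D^3)$. Let $A,B$ be disjoint and let $c$ be an assignment
on $A$. If $|w_c(S)|\le\eta^{|S|}$ for every nonempty connected
$S\subseteq B$, then $Z_c(B)>0$ and $|\ln z_c(B)|\le8D^2\eta|B|$.
\end{thm}
\begin{proof}
We drop the subscript $c$. If $T_1,T_2$ are disjoint and no constraint
meets both, then $E_A(T_1\cup T_2)$ is the disjoint union of $E_A(T_1)$
and $E_A(T_2)$, so $z(T_1\cup T_2)=z(T_1)z(T_2)$. Applying this to
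their subsets gives $w(T_1\cup T_2)=w(T_1)w(T_2)$.

By M\"obius inversion, $z(T)=\sum_{U\subseteq T}w(U)$. Fix
$u\in T\subseteq B$, and group the sets $U$ containing $u$ by the
component $S$ of $u$ in $U$. The rest of $U$ is an arbitrary subset of
$T_S=T\setminus(S\cup\Gamma(S))$. Hence
\begin{equation} \label{eq:rec}
z(T)=z(T-u)+\sum_{\substack{u\in S\subseteq T\\ S\ \mathrm{connected}}}
w(S)\,z(T_S).
\end{equation}
At most $D^{2s}$ connected sets of size $s$ contain $u$, because each
is the vertex set of a walk of length $2(s-1)$ from $u$.

Let $\kappa=4D^2\eta\le1/(2D)$. We show by induction on $|T|$ that
$z(T)>0$ and $|z(T)/z(T-u)-1|\le\kappa$ for all $u\in T$. The case
$T=\emptyset$ is clear. In (\ref{eq:rec}), the set $T-u$ arises from
$T_S$ by adding at most $D|S|$ variables. The induction hypothesis
gives $z(T-u)\ge(1-\kappa)^{D|S|}z(T_S)\ge2^{-|S|}z(T_S)>0$, and so
$$
\Bigl|\frac{z(T)}{z(T-u)}-1\Bigr|\le\sum_{s\ge1}(2D^2\eta)^s\le\kappa .
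$$
This completes the induction. Adding the variables of $B$ one at a time
yields $|\ln z(B)|\le2\kappa|B|$.
\end{proof}

To verify this condition we need moments of high order. The alternating
sum in $w_c(S)$ cancels every term in which some value is used only
once.

\begin{lem} \label{lem:moment}
Fix the hypergraph and choose the compatible tuples as in Model RD. Let
$A,S$ be disjoint, let $c$ be an assignment on $A$, and let $\ell$ be a
positive integer.
\begin{itemize}
\item[(a)] If $S$ is $\epsilon$-light over $A$, and $\ell\le d^\epsilon$
is even, then
$\bfE(w_c(S)^\ell)\le(16\ell d^{-\epsilon})^{\ell|S|/2}$.
\item[(b)] In all cases, $\bfE(z_c(S)^\ell)\le
\bigl((2\ell)^{|S|}\max_{R\subseteq S}\mu_A(R)^{-1}\bigr)^\ell$.
\end{itemize}
\end{lem}
\begin{proof}
For an assignment $\sigma$ on $S$ and $C\in E_A(S)$, let $Y_C(\sigma)$
be $1/q$ if $c$ and $\sigma$ together satisfy $C$, and $0$ otherwise.
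It has mean $1$. For $T\subseteq S$, the number $z_c(T)$ is the average
of $\prod_{C\in E_A(T)}Y_C(\sigma)$ over all $\sigma$. Take independent
uniform assignments $\sigma_1,\ldots,\sigma_\ell$ on $S$, and put
$$
M(T_1,\ldots,T_\ell)=\bfE\Bigl(\prod_{j=1}^\ell\prod_{C\in E_A(T_j)}
Y_C(\sigma_j)\Bigm|\sigma_1,\ldots,\sigma_\ell\Bigr).
$$
Then $\bfE(z_c(S)^\ell)=\bfE(M(S,\ldots,S))$ and
\begin{equation} \label{eq:alt}
\bfE(w_c(S)^\ell)=\bfE\Bigl(\sum_{T_1,\ldots,T_\ell\subseteq S}
(-1)^{\sum_j|S\setminus T_j|}M(T_1,\ldots,T_\ell)\Bigr).
\end{equation}

Let $R_j$ be the set of $u\in S$ such that $\sigma_j(u)=\sigma_i(u)$
for some $i<j$. Call a factor $Y_C(\sigma_j)$ repeated if some factor
$Y_C(\sigma_i)$ with $i<j$ tests the same tuple of $C$. By
independence, $M=q^{-a}$, where $a$ is the number of repeated factors.
If $Y_C(\sigma_j)$ is repeated, then all variables of $C$ in $S$ belong
to $R_j$, so $C\in E_A(R_j)$. Thus for all $T_1,\ldots,T_\ell$,
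$$
0\le M(T_1,\ldots,T_\ell)\le\prod_jq^{-e_A(R_j)}.
$$
Revealing the $\sigma_j$ in turn shows that a given sequence
$(R_1,\ldots,R_\ell)$ has probability at most
$\prod_j(\ell/d)^{|R_j|}$. Its contribution to
$\bfE(M(T_1,\ldots,T_\ell))$ is therefore at most
\begin{equation} \label{eq:contrib}
\prod_j\ell^{|R_j|}\mu_A(R_j)^{-1}.
\end{equation}
Summing over the at most $2^{\ell|S|}$ sequences proves (b).

For (a), suppose that for some $u$ and $j$ the value $\sigma_j(u)$
differs from $\sigma_i(u)$ for all $i\ne j$. Adding $u$ to a set $T_j$
not containing it only adds factors $Y_C(\sigma_j)$ in which $C$
involves $u$. Each of them tests a tuple that no other factor tests, so
$M$ does not change. The sign does change, and the sum inside
(\ref{eq:alt}) is zero.

If there are no such $u$ and $j$, then each $u\in S$ takes at most
$\ell/2$ distinct values, so $\sum_j|R_j|\ge\ell|S|/2$. By lightness
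and $\ell\le d^\epsilon$, the product (\ref{eq:contrib}) is then at
most $(\ell d^{-\epsilon})^{\ell|S|/2}$. There are at most
$4^{\ell|S|}$ choices of the sets $T_j$ and $R_j$, and (a) follows.
\end{proof}

The next lemma is our main tool. When $B$ is a single variable, its
first part is a counting form of the vertex-centered consistency of
\cite{LLX2008}.

\begin{lem} \label{lem:count}
Let $0<\epsilon\le1$ be constant. Fix any $k$-uniform constraint
hypergraph with maximum degree at most $\ln^2n$, and choose the
compatible tuples as in Model RB or Model RD. Then \whp\ the following
hold for all disjoint $A,B$ and all assignments $c$ on $A$.
\begin{itemize}
\item[(a)] If $B$ is $\epsilon$-light over $A$, then $Z_c(B)>0$ and
$|\ln z_c(B)|\le|B|d^{-\epsilon/4}$.
\item[(b)] $Z_c(B)\le d^{o(n)}\max_{R\subseteq B}
\mu_{A\cup R}(B\setminus R)$.
\end{itemize}
\end{lem}
\begin{proof}
Consider Model RD first. Let $D=k\ln^2n$ and $\eta=d^{-\epsilon/3}$,
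and let $\ell$ be the least even integer exceeding $d^{\epsilon/4}$. If
$S$ has size $s\ge1$ and is $\epsilon$-light over $A$, then
\lemref{lem:moment}(a) and Markov's inequality give
$$
\Pr(|w_c(S)|>\eta^s)\le(16\ell d^{-\epsilon/3})^{\ell s/2}
\le\eu^{-\ell s}.
$$
Both $w_c(S)$ and the lightness of $S$ depend on $(A,c)$ only through
$A\cap\Gamma(S)$ and the values of $c$ on that set. For a given $S$
this leaves at most $(d+1)^{Ds}$ cases. So the probability that
$|w_c(S)|>\eta^{|S|}$ for some $(A,c)$ and some connected $S$ that is
$\epsilon$-light over $A$ is at most
$$
n\sum_{s\ge1}\bigl(D^2(d+1)^D\eu^{-\ell}\bigr)^s=o(1),
$$
because $D\ln(d+1)=O(\ln^3n)$ while $\ell\ge n^{\alpha\epsilon/4}$.
Subsets of light sets are light. Hence \thmref{thm:condition} gives
(a), with the stronger bound $8D^2d^{-\epsilon/3}|B|$.

For (b), take $\ell=\lceil\ln^2n\rceil$. By \lemref{lem:moment}(b),
$z_c(B)$ exceeds $(4\ell)^n\max_{R\subseteq B}\mu_A(R)^{-1}$ with
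probability at most $2^{-n\ell}$. There are $(d+2)^n$ triples
$(A,B,c)$, so \whp\ this happens for none of them. Now use
$(4\ell)^n=d^{o(n)}$ and
$\mu_A(B)/\mu_A(R)=\mu_{A\cup R}(B\setminus R)$.

With lightness defined through $\mu$, these estimates are uniform in
$q$. They therefore apply with $q_\pm=(1\pm d^{-1/2})q$ in place of
$q$. Give every tuple of every constraint an independent uniform label
in $[0,1]$. Taking the $qd^k$ smallest labels in each constraint as
compatible gives Model RB. Taking the labels below $q_\pm$ gives two
instances of Model RD. By \lemref{lem:tail}, with probability
$1-m\eu^{-\Omega(d^{k-1})}$ every RB relation lies between the two RD
relations. Then every RB count $Z_c(B)$ lies between the two RD counts.

Replacing $q$ by $q_\pm$ changes each $\ln\mu_A(T)$ by at most
$2|T|d^{-1/2}\ln^2n$. This gives (b) for Model RB. It also shows that
an $\epsilon$-light set is $0.9\epsilon$-light for $q_\pm$, so (a)
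follows from
$8D^2d^{-0.3\epsilon}+2d^{-1/2}\ln^2n\le d^{-\epsilon/4}$.
\end{proof}

By \lemref{lem:basic}(a), the lemma applies to the random hypergraph.
By \lemref{lem:basic}(b), \whp\ all disjoint $A,B$ satisfy
\begin{equation} \label{eq:mu}
\log_d\mu_A(B)=nf(|A\cup B|/n)-nf(|A|/n)+o(n).
\end{equation}

For the negative results we need many consistent assignments under
\emph{every} ordering. An ordering may place a variable after all its
neighbors and so leave it without a value. We avoid this by reserving
values for the closure. Call an assignment on $A$ \emph{safe} if it is
the restriction of a consistent assignment on $\cl A$. Extendable
assignments are safe, safe assignments are consistent, and restrictions
of safe assignments are safe. The empty assignment is safe. For
$u\notin A$ put
$$
b(A,u)=\begin{cases}
1 & u\in\cl A,\\
\frac12\mu_{\cl A}(u) & u\notin\cl A.
\end{cases}
$$

\begin{lem} \label{lem:safe}
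Let $0<y<1$ and $k\rho y^{k-1}<\theta<1$, and let
$h=\lfloor yn\rfloor$. There is a nonnegative $\omega=o(n)$ such that
\whp\ the following hold.
\begin{itemize}
\item[(a)] If $|A|<h$ and $u\notin A$, then every safe assignment on
$A$ has at least $b(A,u)\ge1$ safe extensions to $A+u$.
\item[(b)] Let $u_1,\ldots,u_h$ be any distinct variables and
$A_l=\{u_1,\ldots,u_l\}$. For $0\le i\le j\le h$,
$$
\prod_{l=i+1}^jb(A_{l-1},u_l)\ge L(i,j),\qquad\mbox{where }
L(i,j)=d^{\,nf(j/n)-nf(i/n)-\omega}.
$$
\end{itemize}
\end{lem}
\begin{proof}
Let $c$ be safe on $A$, and let $\cl c$ be a consistent extension of
$c$ to $\cl A$. If $u\in\cl A$, then $\cl{A+u}=\cl A$, and the
restriction of $\cl c$ to $A+u$ is safe. Otherwise $u$ is
$(1-\theta)$-light over $\cl A$. By \lemref{lem:count}(a), $\cl c$ has
at least $\frac12\mu_{\cl A}(u)\ge\frac12d^{1-\theta}\ge1$ consistent
extensions to $\cl A+u$. By Lemmas \ref{lem:light}(b) and
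\ref{lem:count}(a), each of them extends consistently to $\cl{A+u}$.
This proves (a).

For (b), build $\cl{A_l}$ from $\cl{A_{l-1}}$ by adding $u_l$ if it is
absent and then making heavy additions. By \lemref{lem:heavy}, only
$o(n)$ heavy additions are made in all $h$ steps together. Hence
$|\cl{A_l}|=l+o(n)$, and $u_l\in\cl{A_{l-1}}$ for only $o(n)$ indices
$l$. For the other indices $l\in(i,j]$, the sets
$E_{\cl{A_{l-1}}}(u_l)$ are disjoint, and their constraints lie inside
$\cl{A_j}$ but not inside $\cl{A_i}$. So the logarithm to base $d$ of
the product is at least
$$
j-i-o(n)-\frac{e(\cl{A_j})-e(\cl{A_i})}{t}-n\log_d2 .
$$
By \lemref{lem:basic}(b), this is $nf(j/n)-nf(i/n)-o(n)$.
\end{proof}

We can now locate the thresholds.

\begin{thm} \label{thm:main}
Let $k\ge2$, $\alpha>0$, $0<p<1$ and $0\le x\le1$ be constants, and let
$r_x=r_{cr}/(1+x+\cdots+x^{k-1})$. For a random instance $\phi$ of
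Model RB or Model RD,
$$
\lim_{n\to\infty}\Pr(\phi\mbox{ is }\lfloor xn\rfloor
\mbox{-backtrack-free})=
\begin{cases}
1 & r<r_x,\\
0 & r>r_x.
\end{cases}
$$
For $r<r_x$, an ordering that works \whp\ can be computed in polynomial
time from the constraint hypergraph.
\end{thm}
\begin{proof}
Let $r<r_x$. Then $k\rho x^{k-1}\le\rho g(x)<1$, so we can choose
$\theta\in(k\rho x^{k-1},1)$. \lemref{lem:order} with $y=x$ gives an
ordering in which every initial segment $A$ of size at most $xn$ is
closed. By \lemref{lem:light}(a), there is a constant $\epsilon>0$ such
that $V\setminus A$ is $\epsilon$-light over each such $A$. By
\lemref{lem:count}(a), every consistent assignment on $A$ is
extendable.

Let $r>r_x$. If $\rho>1$, then $\phi$ is unsatisfiable \whp\ by
(\ref{eq:Z}). Otherwise $1/k<\rho\le1$ and $x_*<x$. Choose
$y\in(x_*,\min(x,y_*))$, so that $f(y)>f(1)$ and $k\rho y^{k-1}<1$. By
\lemref{lem:safe}, \whp\ the first $h=\lfloor yn\rfloor$ variables of
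every ordering have at least $L(0,h)=d^{nf(y)-o(n)}$ consistent
assignments. By (\ref{eq:Z}) this exceeds the number of solutions, so
one of these assignments is a nogood.
\end{proof}

\section{The cost of backtracking} \label{sec:cost}

Under the ordering above, the search never returns above depth about
$x_*n$. Below that depth the search tree keeps widening until depth
about $y_*n$. These two depths determine the cost.

\begin{thm} \label{thm:cost}
Let $r_{bf}<r<r_{cr}$ and $0<\delta<x_*$ be constants. Then \whp\ a
random instance $\phi$ of Model RB or Model RD has the following
properties.
\begin{itemize}
\item[(a)] Under a static ordering computed in polynomial time from the
constraint hypergraph, and with any order of the values, the search on
$\phi$ finds a solution within $d^{(\gamma+\delta)n}$ nodes.
\item[(b)] Let $0\le J\le(x_*-\delta)n$. For every variable rule and
every $N\ge1$, the search on $\phi^{(J)}$ with random value order finds
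a solution within $N$ nodes with probability at most
$Nd^{-(\gamma-\delta)n}$. In particular this holds for $\phi$ itself.
\item[(c)] Let $J\ge(x_*+\delta)n$. Under any static ordering and with
any order of the values, the search on $\phi^{(J)}$ finds a solution
within $d^{o(n)}$ nodes.
\end{itemize}
\end{thm}
\begin{proof}
(a) Choose $x\in(0,x_*)$ with $f(x)\ge f(1)-\delta/2$, and take the
ordering of \thmref{thm:main} for this $x$. The search goes straight to
a node of depth $\lfloor xn\rfloor$ and finds a solution in its
subtree. By concavity, $f(1)-\delta/2\le f\le f(y_*)$ on $[x,1]$. By
\lemref{lem:count}(b) and (\ref{eq:mu}), each level of the subtree has
at most $d^{(\gamma+\delta/2)n+o(n)}$ nodes. Summing over the levels
proves (a).

(b) Choose $y\in(x_*,y_*)$ with $f(y)>f(y_*)-\delta/2$, and let
$\theta$, $h$, $\omega$ and $L$ be as in \lemref{lem:safe}.

First, every safe assignment is a node of $\phi^{(J)}$. Indeed, its
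restriction to a set $A$ with $|A|\le J$ is safe, and so extends
consistently to $\cl A$. This closed set has at most $(x_*-\delta/2)n$
variables by \lemref{lem:heavy}. By Lemmas \ref{lem:light}(a) and
\ref{lem:count}(a), every consistent assignment on it is extendable.

Now fix the instance. Let $c_0$ be the empty assignment. For
$1\le l\le h$, let $u_l$ be the variable picked at $c_{l-1}$, let
$A_l=\{u_1,\ldots,u_l\}$, and let $c_l$ be the first safe child of
$c_{l-1}$ in the random order. It exists by \lemref{lem:safe}(a). The
children before it are nogoods, so the search reaches $c_l$ before it
finds a solution. Given the history up to the choice of $u_l$, the node
$c_l$ is uniform among at least $b(A_{l-1},u_l)$ safe children. Hence,
for a fixed solution $\sigma$, the expectation of
$$
\mathbf 1[c_l\mbox{ is a restriction of }\sigma]\cdot
\prod_{j=1}^lb(A_{j-1},u_j)
$$
does not increase with $l$, and it equals $1$ for $l=0$. Using
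\lemref{lem:safe}(b) and summing over $\sigma$, we get
\begin{equation} \label{eq:live}
\Pr(c_i\mbox{ is extendable})\le Z/L(0,i)\qquad(0\le i\le h).
\end{equation}

If $c_i$ is a nogood, then its whole subtree is visited before a
solution is found. Whichever variables are picked in this subtree, it
has at least $L(i,h)$ nodes. To see this, descend in it from $c_i$ to
depth $h$, choosing a safe child uniformly at each step. By
\lemref{lem:safe}, the descent never gets stuck, and it reaches any
given node of depth $h$ with probability at most $1/L(i,h)$.

We may assume that $N<d^{(\gamma-\delta)n}$. Since
$f(y)>\gamma-\delta/2$, we have $L(0,h)>N\ge L(h,h)$. Choose $i<h$ with
$L(i,h)>N\ge L(i+1,h)$. As $f'\le1$, we have $L(i,h)\le dN$. The search
can succeed within $N$ nodes only if $c_i$ is extendable. By
(\ref{eq:Z}) and (\ref{eq:live}), this has probability at most
$$
\frac{Z}{L(0,i)}=Z\,L(i,h)\,d^{-nf(h/n)+2\omega}
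\le N\,d^{\,nf(1)-nf(y)+o(n)}\le Nd^{-(\gamma-\delta)n}.
$$

(c) Let $A$ consist of the first $\lceil x_*n\rceil$ variables. Every
node of depth at most $J$ is extendable, so the search goes straight to
a node $c$ on $A$ and finds a solution in its subtree. By concavity,
$f\ge f(1)$ on $[x_*,1]$. So by \lemref{lem:count}(b) and
(\ref{eq:mu}), the number $K$ of solutions extending $c$ is
$d^{o(n)}$. For a given level of the subtree, split the variables
assigned after $A$ into $O(1/\delta)$ blocks of size at most
$\delta n/2$. The restriction of a node to $A$ together with one block
is extendable, so there are at most $K$ possibilities on each block.
Each level therefore has at most $K^{O(1/\delta)}=d^{o(n)}$ nodes.
\end{proof}

\section{Closed sets in random hypergraphs} \label{sec:graph}

This section concerns the random $k$-uniform multi-hypergraph with
$m=\rho tn$ independent hyperedges. All of its properties that we need
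follow deterministically from three simple estimates.

\begin{lem} \label{lem:basic}
For every constant $\epsilon>0$ there is a constant $\beta>0$ such that
\whp
\begin{itemize}
\item[(a)] every variable has degree at most $\ln^2n$;
\item[(b)] $|e(S)-m(|S|/n)^k|\le n(\ln n)^{2/3}$ for all
$S\subseteq V$;
\item[(c)] $e_2(T)\le\epsilon t|T|$ for all $T$ with $|T|\le\beta n$.
\end{itemize}
\end{lem}
\begin{proof}
Each part uses \lemref{lem:tail} and a union bound. A degree is
binomial with mean $kr\ln n$. It exceeds $\ln^2n$ with probability at
most $(\eu kr/\ln n)^{\ln^2n}=o(1/n)$, which gives (a). The number
$e(S)$ is binomial with $m$ trials and mean $m(|S|/n)^k+O(\ln n)$. So
(b) fails for a given $S$ with probability
$\exp(-\Omega(n(\ln n)^{1/3}))=o(2^{-n})$.

For (c), choose $\beta\le1/\eu$ with
$\eu\rho k^2\sqrt\beta\le\epsilon$. If $|T|=s$ and $1\le s\le\beta n$,
then $e_2(T)$ is binomial with mean at most $mk^2s^2/n^2$, and
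$$
\Pr(e_2(T)\ge\epsilon ts)\le
\Bigl(\frac{\eu\rho k^2s}{\epsilon n}\Bigr)^{\epsilon ts}
\le(s/n)^{\epsilon ts/2}.
$$
There are at most $(\eu n/s)^s\le(n/s)^{2s}$ such sets. Since
$t\to\infty$, the total is at most
$\sum_{s\ge1}\beta^{(\epsilon t/2-2)s}=o(1)$.
\end{proof}

\begin{lem} \label{lem:heavy}
Let $0\le y\le1$, $k\rho y^{k-1}<\theta<1$ and
$\nu=\lceil n/(\ln n)^{1/4}\rceil$. Then \whp, whenever a set is built
from $\emptyset$ one variable at a time and at most $yn$ of the
additions are not heavy, fewer than $\nu$ of them are heavy. In
particular, $|\cl A|\le|A|+\nu$ whenever $|A|\le yn$.
\end{lem}
\begin{proof}
Suppose otherwise, and stop at the $\nu$th heavy addition. Let $W$ be
the set built so far and $T$ the set of its $\nu$ variables that were
added heavily, so that $|W|\le yn+\nu$. Each heavy addition completes
more than $\theta t$ constraints. All of them meet $T$, and no
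constraint is completed twice. Hence
$e(W)-e(W\setminus T)>\theta t\nu$. But \lemref{lem:basic}(b) gives
$$
e(W)-e(W\setminus T)\le k\rho(y+\nu/n)^{k-1}t\nu+2n(\ln n)^{2/3}
=(k\rho y^{k-1}+o(1))t\nu,
$$
a contradiction.
\end{proof}

\begin{lem} \label{lem:light}
Let $0<\theta<1$ and $x,y\in[0,1]$ be constants.
\begin{itemize}
\item[(a)] Suppose that $\rho g(x)<1$, and let
$\epsilon=\frac13\min(1-\theta,1-\rho g(x))$. Then \whp\
$V\setminus A$ is $\epsilon$-light over $A$ for every closed $A$ with
$|A|\le xn$.
\item[(b)] Suppose that $k\rho y^{k-1}<\theta$, and let
$\epsilon=\frac13(1-\theta)$. Then \whp\
$\cl{A+u}\setminus(\cl A+u)$ is $\epsilon$-light over $\cl A+u$
whenever $|A|+1\le yn$ and $u\notin\cl A$.
\end{itemize}
\end{lem}
\begin{proof}
In each part, take $\beta$ from \lemref{lem:basic} for the given
$\epsilon$.

For (a), let $T\subseteq V\setminus A$. A constraint of $E_A(T)$ has
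either exactly one variable in $T$ or at least two. So if
$|T|\le\beta n$, then
$$
e_A(T)\le\sum_{v\in T}e_A(v)+e_2(T)\le(\theta+\epsilon)t|T|.
$$
If $|T|=sn>\beta n$ and $|A|=an$, then convexity gives
$$
\frac{(a+s)^k-a^k}{s}\le\frac{1-a^k}{1-a}=g(a)\le g(x),
$$
and so $e_A(T)\le(\rho g(x)+o(1))t|T|$ by \lemref{lem:basic}(b). In
both cases $e_A(T)\le(1-\epsilon)t|T|$.

For (b), let $T$ be a nonempty subset of
$\cl{A+u}\setminus(\cl A+u)$. By \lemref{lem:heavy},
$|T+u|\le\nu+1\le\beta n$. A constraint of $E_{\cl A+u}(T)$ either has
at least two variables in $T+u$, or belongs to $E_{\cl A}(v)$ for some
$v\in T$. Therefore
$e_{\cl A+u}(T)\le\epsilon t(|T|+1)+\theta t|T|\le(1-\epsilon)t|T|$.
\end{proof}

The ordering we use is Freuder's minimum-width ordering \cite{F1982},
applied within a closed set.

\begin{lem} \label{lem:order}
Let $0\le y\le1$ and $k\rho y^{k-1}<\theta<1$. One can compute in
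polynomial time an ordering of $V$ in which, \whp, every initial
segment of size at most $yn$ is closed.
\end{lem}
\begin{proof}
Let $W$ be the closure of any $\lfloor yn\rfloor$ variables. Starting
from the hypergraph induced on $W$, repeatedly delete a variable of
minimum degree together with its hyperedges. List $W$ in the reverse
order of deletion, and then list $V\setminus W$ arbitrarily.

By \lemref{lem:heavy}, $|W|\le yn+o(n)$. We claim that
$ke(S)\le\theta t|S|$ for all $S\subseteq W$. Take $\beta$ from
\lemref{lem:basic} for $\epsilon=\theta/k$. If $|S|\le\beta n$, the
claim follows from $e(S)\le e_2(S)$. Otherwise \lemref{lem:basic}(b)
gives $ke(S)\le(k\rho y^{k-1}+o(1))t|S|$, which proves the claim. So
every variable has degree at most $\theta t$ when it is deleted.

Let $A$ be an initial segment of size at most $yn$, so that
$A\subseteq W$. If $u\in W\setminus A$, then all of $A$ is present when
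$u$ is deleted, and hence $e_A(u)\le\theta t$. If $u\notin W$, then
$e_A(u)\le e_W(u)\le\theta t$, because $W$ is closed.
\end{proof}

\section{Discussions} \label{sec:open}

The first consequence of our results concerns the ratio
$r_{cr}/r_{bf}=k$, which Li, Liu and Xu took as evidence of a link
between satisfiability and local consistency. In Model RB/RD,
\lemref{lem:count} supplies such a link. A block of variables can be
completed from every consistent assignment of the earlier variables, as
long as each part of the block brings at most $(1-\epsilon)t$ new
constraints per variable. Backtrack-freeness applies this to single
variables, and satisfiability to all of $V$. In a random hypergraph the
last $(1-x)n$ variables bring a fraction $1-x^k$ of the constraints.
This is $g(x)$ times their share, and $g$ increases from $1$ to $k$.

The second consequence concerns search. For $k=2$ we have
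$x_*=1/\rho-1$ and $\gamma=(2\rho-1)^2/(4\rho)$. At $r=0.6\,r_{cr}$,
for example, almost two thirds of the variables can be assigned
greedily and never reconsidered, and the rest cost $d^{n/60+o(n)}$
nodes with random value order. For every $k$, as $r$ decreases to
$r_{bf}$ the exponent $\gamma$ tends to $0$ while $x_*$ tends to $1$.
Just above $r_{bf}$, then, nogoods must involve nearly all the
variables before they lower the exponent of this search.

The lower bound also withstands two common improvements. Since
\thmref{thm:cost}(b) is linear in $N$, runs restarted at preset cutoffs
$N_1,N_2,\ldots$ succeed with probability at most
$(\sum_iN_i)d^{-(\gamma-\delta)n}$. Such restarts do not change the
exponent, in contrast with the exponential gain predicted for random
$3$-SAT \cite{CM2002}. Maintaining arc consistency does not change it
either. At a safe node of depth at most $h-k$, keep for each unassigned
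variable the values that give safe extensions. By \lemref{lem:safe}(a),
each of these extensions can be continued safely to all variables of
any constraint containing that variable. Restrictions of safe
assignments are safe, so the kept values are arc consistent. Thus
propagation deletes none of them, and the proof of \thmref{thm:cost}(b)
applies with $h-k$ in place of $h$.

Our lower bound is for random value order. It does not cover heuristics
that choose values by inspecting the constraints, or searches that
learn nogoods on more than $(x_*-\delta)n$ variables. Also,
\thmref{thm:cost}(c) counts nodes only, and not the work of finding the
nogoods. We do not know whether a value heuristic computable in
polynomial time can lower the exponent $\gamma$.

\end{document}
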